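\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Poinc}{C_{\mathrm{P}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Sensitivity Analysis with Adjoint Codes. Optimal Costs for Shapley Effects and Total Sobol' Indices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adjoint code returns the $d$ partial derivatives of a model for the price of a few runs. In global sensitivity analysis, this is commonly used to bound variance-based indices. We determine what it costs to obtain the indices themselves, each with accuracy $\varepsilon$ on the scale of the corresponding squared derivative. All the Shapley effects have an unbiased estimator that uses two gradients, and their optimal cost is of order $\varepsilon^{-2}$ in every dimension. For the total Sobol' indices of a model with interactions of order at most $k$, it is of order $k\varepsilon^{-2}$. Without derivatives, both costs are of order $d\varepsilon^{-2}$. These rates are exact up to universal constants, among all adaptive randomized methods, and derivatives of higher order do not improve them. We also give convergent two-sided bounds for total indices, and an estimator of Shapley effects for correlated Gaussian inputs.
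\end{abstract}

\tableofcontents

\section{Introduction}

Variance-based sensitivity analysis describes how the uncertainty of a model output $h(X)$ is shared among the inputs $X_1,\dots,X_d$. Two families of indices account for interactions. The total Sobol' indices, built on the ANOVA decomposition \cite{Sobol}, tell which inputs can be fixed. The Shapley effects \cite{Owen14} split the variance into $d$ non-negative parts. Both are expensive when $d$ is large, since the usual pick-freeze estimators spend $d+1$ model runs on each Monte Carlo replication \cite{Jansen,Goda}. The recent estimator of \cite{HironoGoda} for dependent inputs also goes through the inputs one at a time.

In contrast, an adjoint code gives the whole gradient at a cost that does not depend on $d$. This is the reason for the derivative-based global sensitivity measures (DGSM) $\nu_i=\E[(\partial_ih(X))^2]$, see \cite{SK,KI}. They give upper bounds for total indices through Poincar\'e inequalities \cite{LIPG,RBI,HJR}. Roustant, Gamboa and Iooss \cite{RGI} obtained lower bounds by truncating the expansion of $h$ on the eigenfunctions of the Poincar\'e operator, and observed that derivatives are especially effective for small indices. Sparse versions of this expansion are developed in \cite{Luthen,RLHS}; their accuracy depends on how well a few terms approximate the model. Lamboni \cite{Lamboni} gave exact derivative formulas for first-order and total indices. His formula for a total index involves two points that differ in one coordinate, so that $d+1$ gradients per replication are needed to cover all the inputs.

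These works leave a basic question open. Can an adjoint code deliver the indices themselves at the cost of the DGSM? We show that it can for Shapley effects, and that for total indices the extra cost is exactly the interaction order $k\ge2$ of the model. Require the $i$-th index with root mean square error $\varepsilon\|\partial_ih\|_6^2$, for every $i$. For small $\varepsilon$, the necessary and sufficient number of runs has the following order (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{|l|c|c|}\hline
A run returns & Shapley effects & Total indices\\ \hline
the value & $d/\varepsilon^2$ & $d/\varepsilon^2$\\
the value and the gradient & $1/\varepsilon^2$ & $k/\varepsilon^2$\\
the derivatives of all orders & $1/\varepsilon^2$ & $k/\varepsilon^2$\\ \hline
\end{tabular}
\end{center}
Thus the Shapley effects, often regarded as the more expensive family, become the cheaper one. For unrestricted models ($k=d$), no use of derivatives improves on the worst-case order of pick-freeze for total indices. Up to a logarithm, this obstruction persists when the errors are summed over the inputs, so it is not caused by negligible inputs (Theorem~\ref{thm:equal}).

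The estimators sum the Poincar\'e expansion in closed form, and compare gradients at points that differ on a random set of coordinates. One pair of gradients then informs on all these coordinates at once.

Section~\ref{sec:back} sets the notation. Sections~\ref{sec:shap} and~\ref{sec:tot} construct the estimators of Shapley effects and of total indices. Section~\ref{sec:opt} proves that they are optimal. Section~\ref{sec:equal} treats inputs of comparable influence. Section~\ref{sec:ex} contains analytical examples, and Section~\ref{sec:further} lists open questions.

\section{Background on sensitivity analysis}\label{sec:back}

Unless stated otherwise, the inputs are independent, and the law $\mu_i$ of $X_i$ has a continuous positive density $\rho_i$ on a compact interval, with distribution function $F_i$. The model $h$ is $C^1$ on the product of these intervals. We write $\|\cdot\|_q$ for the norm of $L^q(\mu_1\otimes\dots\otimes\mu_d)$. The letters $c,C$ denote positive universal constants, which may change from line to line.

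In the Sobol'--Hoeffding decomposition $h=\sum_{I\subseteq\{1,\dots,d\}}h_I$, the term $h_I$ depends only on $x_I$ and is centered in each variable of $I$. Put $D_I=\Var\,h_I(X)$. The unnormalized total index and Shapley effect \cite{Owen14} of $X_i$ are
\[
D_i^\tot=\sum_{I\ni i}D_I=\E\,\Var(h(X)\mid X_{-i}),\qquad \Sh_i=\sum_{I\ni i}\frac{D_I}{|I|}.
\]
The second one is the Shapley value of the game $v(S)=\Var\,\E[h(X)\mid X_S]=\sum_{I\subseteq S}D_I$. With $\Poinc(\mu_i)$ the Poincar\'e constant, we have $\Sh_i\le D_i^\tot\le\Poinc(\mu_i)\nu_i$. We say that $h$ has \emph{order at most $k$} if $h_I=0$ whenever $|I|>k$.

Let $X'$ be an independent copy of $X$. For a set $A$, let $X^A$ be the vector with coordinates $X'_j$ for $j\in A$ and $X_j$ otherwise. Then
\begin{equation}\label{eq:orth}
\E[h_I(X^A)h_J(X^B)]=\ind_{I=J}\,\ind_{I\cap(A\triangle B)=\emptyset}\,\|h_I\|_2^2 .
\end{equation}
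Indeed, if one of the indicators vanishes, some $X_j$ or $X'_j$ occurs in only one factor, and that factor is centered in it. For $I\ni i$, the function $\partial_ih_I$ is centered in each variable of $I\setminus\{i\}$. Hence \eqref{eq:orth} also holds with $\partial_ih_I,\partial_ih_J$ in place of $h_I,h_J$, provided that $i\in I\cap J$ and $i\notin A\triangle B$.

Finally, a \emph{$p$-random set} contains each index independently with probability $p$. Such sets are always independent of $(X,X')$.

\section{Shapley effects from two gradients}\label{sec:shap}

Define
\[
\kappa_i(s,t)=\frac{F_i(\min(s,t))-F_i(s)F_i(t)}{\rho_i(s)\rho_i(t)},\qquad K_i=\sup\kappa_i .
\]
For the uniform law on $[0,1]$, $K_i=1/4$. Up to a constant, $f(X_i)$ equals $\int f'(s)\ind_{X_i>s}\,ds$. This gives Hoeffding's identity \cite{Hoeffding}:
\begin{equation}\label{eq:hoeff}
\Var f(X_i)=\E[\kappa_i(X_i,X_i')f'(X_i)f'(X_i')].
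\end{equation}
In the notation of \cite{RGI}, the same variance is $\sum_{j\ge1}\lambda_j^{-2}\langle f',e_j'\rangle^2$. So $\kappa_i$ sums the whole Poincar\'e expansion, and no eigenfunction has to be computed. Our estimators are built from
\[
W_i(A)=\kappa_i(X_i,X'_i)\,\partial_ih(X)\,\partial_ih(X^A),\qquad i\in A.
\]
The two gradients $\nabla h(X)$ and $\nabla h(X^A)$ give $W_i(A)$ for all $i\in A$.

\begin{prop}[Marginal contributions from derivatives]\label{prop:key}
For every set $A$ and every $i\in A$,
\[
\E\,W_i(A)=v(A^c\cup\{i\})-v(A^c)=\sum_{I:\,I\cap A=\{i\}}D_I,\qquad \E\,W_i(A)^2\le K_i^2\|\partial_ih\|_4^4 .
\]
In particular, if $A$ is $p$-random, then
\begin{equation}\label{eq:T}
\E[W_i(A)\mid i\in A]=T_i(p):=\sum_{I\ni i}(1-p)^{|I|-1}D_I .
\end{equation}
\end{prop}

\begin{proof}
Let $f(t)=\E[h(X)\mid X_{A^c},X_i=t]$. Given $(X_{A^c},X_i,X_i')$, the variables $\partial_ih(X)$ and $\partial_ih(X^A)$ are independent, with means $f'(X_i)$ and $f'(X'_i)$. Applying \eqref{eq:hoeff} conditionally on $X_{A^c}$, we get
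\[
\E\,W_i(A)=\E\,\Var(f(X_i)\mid X_{A^c})=v(A^c\cup\{i\})-v(A^c).
\]
The moment bound follows from the Cauchy--Schwarz inequality, since $X^A$ has the law of $X$. A $p$-random set avoids $I\setminus\{i\}$ with probability $(1-p)^{|I|-1}$, which gives \eqref{eq:T}.
\end{proof}

\begin{prop}[Two-gradient estimator]\label{prop:shap}
Draw $U$ uniformly on $(0,1)$, then a $U^2$-random set $A$, and put
\[
Z_i=\frac2U\,\ind_{i\in A}\,W_i(A),\qquad i=1,\dots,d .
\]
Then $\E Z_i=\Sh_i$ and $\E Z_i^2\le4K_i^2\|\partial_ih\|_4^4$ for every $i$.
\end{prop}

\begin{proof}
Given $U$, the event $i\in A$ has probability $U^2$. Hence
\[
\E Z_i=\int_0^12u\,T_i(u^2)\,du=\int_0^1T_i(p)\,dp=\sum_{I\ni i}\frac{D_I}{|I|}.
\]
In the same way, $\E[Z_i^2\mid U]\le(4/U^2)\,U^2K_i^2\|\partial_ih\|_4^4$.
\end{proof}

For uniform inputs on $[0,1]$, an average of $N$ replications uses $2N$ gradients and has variance at most $\E[(\partial_ih)^4]/(4N)$. The same fourth moment governs the Monte Carlo error on $\nu_i$. The bound involves neither $d$ nor the interaction order.

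\paragraph{Extension to correlated Gaussian inputs.}
For dependent inputs, $\Sh_i$ is defined as the Shapley value of $v$. By the multilinear formula of G.~Owen \cite{Owen72}, with $A$ a $p$-random set,
\begin{equation}\label{eq:owen}
\Sh_i=\int_0^1\E[v(A^c\cup\{i\})-v(A^c)\mid i\in A]\,dp .
\end{equation}
Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. Given $A$, obtain $\tilde X$ from $X$ by redrawing $X_A$ from its conditional law given $X_{A^c}$. For $i\in A$, let $\zeta_i$ be the residual $X_i-\E[X_i\mid X_{A^c}]$ divided by its standard deviation, and define $\tilde\zeta_i$ likewise from $\tilde X$. Put $b_i=\mathrm{cov}(X,\zeta_i)\in\R^d$. Let $\kappa$ be the kernel of the standard normal law.

\begin{prop}[Correlated Gaussian inputs]\label{prop:gauss}
Let $h$ be $C^1$ with bounded gradient. Draw $(U,A)$ as in Proposition~\ref{prop:shap}, and put
\[
Z_i=\frac2U\,\ind_{i\in A}\,\kappa(\zeta_i,\tilde\zeta_i)\,\big(b_i\cdot\nabla h(X)\big)\big(b_i\cdot\nabla h(\tilde X)\big).
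\]
Then $\E Z_i=\Sh_i$ and $\E Z_i^2\le\frac{2\pi^2}3\Lambda_i^4$, where
\[
\Lambda_i=\sup_{A\ni i,\;x}|b_i\cdot\nabla h(x)|\le\sup_x|\Sigma^{1/2}\nabla h(x)|.
\]
\end{prop}

\begin{proof}
Fix $A\ni i$. The vector $X-b_i\zeta_i$ is independent of $\zeta_i$, and coincides with $X$ on $A^c$. So the function $f(z)=\E[h(X)\mid X_{A^c},\zeta_i=z]$ has derivative $\E[b_i\cdot\nabla h(X)\mid X_{A^c},\zeta_i=z]$. Given $X_{A^c}$, the variables $\zeta_i,\tilde\zeta_i$ are independent and standard normal. As in Proposition~\ref{prop:key}, the product of the last three factors of $Z_i$ therefore has mean $v(A^c\cup\{i\})-v(A^c)$. Now \eqref{eq:owen} gives $\E Z_i=\Sh_i$, and $\E Z_i^2\le4\Lambda_i^4\,\E\kappa^2$.

Let $\phi_r$ be the density of a standard normal pair with correlation $r$, relative to an independent pair. The derivative in $r$ of the bivariate normal distribution function is its Lebesgue density \cite{Plackett}, so $\kappa=\int_0^1\phi_r\,dr$. Mehler's formula gives $\E[\phi_r\phi_{r'}]=1/(1-rr')$, whence $\E\kappa^2=\pi^2/6$. Finally, write $\zeta_i=w\cdot X$. Then $b_i=\Sigma w$ and $|\Sigma^{1/2}w|=1$, which proves the bound on $\Lambda_i$.
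\end{proof}

For instance, let $\Sigma^{-1}=\mathrm{Id}-B$ with $B_{ii}=0$ and $\max_i\sum_j|B_{ij}|\le\alpha<1$. The conditional covariance $(\mathrm{Id}-B_{AA})^{-1}$ has diagonal entries at least $1$ and absolute row sums at most $1/(1-\alpha)$. Hence $\Lambda_i\le\max_j\|\partial_jh\|_\infty/(1-\alpha)$ in every dimension.

\paragraph{Link to other works.}
The cases $A=\{1,\dots,d\}$ and $A=\{i\}$ of Proposition~\ref{prop:key} are Lamboni's formulas for first-order and total indices \cite{Lamboni}. The quantity $T_i(p)$ is known as a stable influence in Boolean analysis \cite{ODonnell}. Finite differences on random subsets, with Shapley weights, appear in Chatterjee's covariance formula \cite{Chatterjee}. The derivative-based Shapley value of \cite{DuanOkten} is attached to a different game, whereas $Z_i$ estimates the variance-based effect itself.

\section{Total indices from gradients}\label{sec:tot}

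The total index is $T_i(0)$. A small $p$ reduces the bias of $T_i(p)$, but then few inputs are resampled. We first show that the inputs which are \emph{not} resampled measure this bias. For a $p$-random set $A$, put
\[
\omega_i(p)=\tfrac12\,\E\big[(\partial_ih(X)-\partial_ih(X^A))^2\mid i\notin A\big].
\]

\begin{prop}[Convergent two-sided bounds]\label{prop:bracket}
For $0<p<1$,
\[
D_{\{i\}}\le T_i(p)\le D_i^\tot\le T_i(p)+\Poinc(\mu_i)\,\omega_i(p)\le\Poinc(\mu_i)\,\nu_i ,
\]
and $\omega_i(p)\le p\sum_{j\ne i}D_j^\tot(\partial_ih)$.
\end{prop}

\begin{proof}
Put $q_I=(1-p)^{|I|-1}$. The derivative form of \eqref{eq:orth} gives
\[
\nu_i=\sum_{I\ni i}\|\partial_ih_I\|_2^2,\qquad\omega_i(p)=\sum_{I\ni i}(1-q_I)\|\partial_ih_I\|_2^2 .
\]
As $h_I$ is centered in $x_i$, we have $D_I\le\Poinc(\mu_i)\|\partial_ih_I\|_2^2$. The chain of inequalities then holds term by term. For the last claim, use $1-q_I\le p(|I|-1)$ and $D_j^\tot(\partial_ih)=\sum_{I\ni i,j}\|\partial_ih_I\|_2^2$.
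\end{proof}

The upper bound is thus never worse than the optimal DGSM bound of \cite{RBI}. The same two gradients give unbiased estimators of all the $T_i(p)$ and $\omega_i(p)$, namely $\ind_{i\in A}W_i(A)/p$ and $\ind_{i\notin A}(\partial_ih(X)-\partial_ih(X^A))^2/(2-2p)$. Their second moments are at most $K_i^2\|\partial_ih\|_4^4/p$ and $4\|\partial_ih\|_4^4/(1-p)$.

When the order is bounded, the bias can be removed entirely by iterated differences. Let $A_0,A_1,\dots$ be independent $p$-random sets. For $r\ge0$, put
\[
Y_{i,r}=\frac{\ind_{i\in A_0}}p\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}\,W_i(B_J),\qquad B_J=A_0\cup\bigcup_{j\in J}A_j .
\]
The vector $(Y_{i,r})_{i\le d}$ costs at most $2^r+1$ gradients. We combine the levels $r$ by the randomization of Rhee and Glynn \cite{RheeGlynn}.

\begin{prop}[Total indices of a model of order $k$]\label{prop:tot}
Let $h$ have order at most $k$, and take $p=1/(576k)$.
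\begin{enumerate}
\item Draw $r\ge0$ with probability $\pi_r=2\cdot3^{-r-1}$, and return $(Y_{i,r}/\pi_r)_{i\le d}$. This uses at most three gradients on average. The $i$-th output has mean $D_i^\tot$ and second moment at most $1728\,kK_i^2\|\partial_ih\|_6^4$.
\item For every integer $N\ge1$, there are estimators that use at most $5N$ gradients in all and satisfy $\E(\hat D_i-D_i^\tot)^2\le2305\,kK_i^2\|\partial_ih\|_6^4/N$ for every $i$.
\end{enumerate}
\end{prop}

\begin{proof}
Keep the notation $q_I=(1-p)^{|I|-1}$, so that $1-q_I\le kp$ when $|I|\le k$. The set $B_J$ avoids $I\setminus\{i\}$ with probability $q_I^{1+|J|}$. By Proposition~\ref{prop:key},
\begin{equation}\label{eq:meanY}
\E Y_{i,r}=\sum_{I\ni i}q_I(1-q_I)^rD_I,\qquad\text{hence}\qquad\sum_{r\ge0}\E Y_{i,r}=D_i^\tot .
\end{equation}

To bound the second moment, condition on $i\in A_0$ and write
\[
\Delta=\sum_J(-1)^{|J|}\partial_ih(X^{B_J})=\sum_{I\ni i}\Delta_I,\qquad\Delta_I=\sum_J(-1)^{|J|}\partial_ih_I(X^{B_J}).
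\]
Given the sets, the $\Delta_I$ are orthogonal by \eqref{eq:orth}, and $\Delta_I$ has $L^2$ norm at most $2^r\|\partial_ih_I\|_2$. If some $A_j$ with $1\le j\le r$ avoids $I\setminus\{i\}$, the terms of $\Delta_I$ cancel in pairs. The probability that no such $j$ exists is $(1-q_I)^r$. Thus
\[
\|\Delta\|_2\le2^r(kp)^{r/2}\|\partial_ih\|_2=12^{-r}\|\partial_ih\|_2,\qquad\|\Delta\|_6\le2^r\|\partial_ih\|_6,
\]
the second bound being the triangle inequality. H\"older's inequality with exponents $3,6,2$ gives
\[
\E[\partial_ih(X)^2\Delta^2]\le\|\partial_ih\|_6^2\,\|\Delta\|_6\,\|\Delta\|_2\le6^{-r}\|\partial_ih\|_6^4 .
\]
Removing the conditioning, we obtain
\begin{equation}\label{eq:varY}
\E Y_{i,r}^2\le576\,kK_i^2\,6^{-r}\|\partial_ih\|_6^4 .
\end{equation}
The first claim follows from \eqref{eq:meanY} and \eqref{eq:varY}, since $\sum_r6^{-r}/\pi_r=3$ and $\sum_r\pi_r(2^r+1)=3$.

For the second claim, let $3^{r_0}\le N<3^{r_0+1}$. For each $r\le r_0$, average $\lfloor N3^{-r}\rfloor\ge N3^{-r}/2$ copies of $Y_{i,r}$, and add these averages, all copies being independent. The cost is at most $N\sum_r3^{-r}(2^r+1)\le5N$. By \eqref{eq:varY}, the variance is at most $2304\,kK_i^2\|\partial_ih\|_6^4/N$. By \eqref{eq:meanY}, the bias is at most $(kp)^{r_0+1}D_i^\tot\le D_i^\tot/N$ in absolute value. Finally, $D_i^\tot=\E W_i(\{i\})\le K_i\nu_i$.
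\end{proof}

The constants have not been optimized. Unlike Proposition~\ref{prop:bracket}, this construction requires a known bound on the order.

\section{Optimal number of model runs}\label{sec:opt}

From now on the inputs are uniform on $[0,1]$. Let $\F_{d,k}$ be the set of $C^\infty$ functions on $[0,1]^d$ of order at most $k$. A \emph{value call} at $x$ returns $h(x)$, a \emph{gradient call} returns $h(x)$ and $\nabla h(x)$, and a \emph{jet call} returns $h(x)$ and the partial derivatives of all orders at $x$.

\begin{defi}[Optimal risk]
A method with $n$ calls chooses at most $n$ points in turn, and then returns $\hat\theta_1,\dots,\hat\theta_d$. Each choice is a measurable function of the previous answers and of a random seed. For $\theta=\Sh$ or $\theta=D^\tot$, the risk $R_n(\theta)$ is the infimum of the numbers $R$ for which some method with $n$ calls satisfies
\begin{equation}\label{eq:risk}
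\E(\hat\theta_i-\theta_i(h))^2\le R\,\|\partial_ih\|_6^4\qquad\text{for all }i\le d\text{ and all }h\in\F_{d,k}.
\end{equation}
A superscript indicates the type of call.
\end{defi}

Each error is measured on the scale of the input concerned, as for Monte Carlo estimates of DGSM. We prove two lower bounds. Both draw $h$ at random and average \eqref{eq:risk} over $h$. As is usual in information-based complexity, bump functions limit what a call can reveal.

\begin{prop}[Total indices require $k$ calls per replication]\label{prop:tree}
For $2\le k\le d$ and $n\ge1$, we have $R_n^{\mathrm{jet}}(D^\tot)\ge c\min(1,k/n)$.
\end{prop}

\begin{proof}
Put $\varepsilon^2=\frac18\min(1,(k-1)/n)$ and $M=\lceil512/\varepsilon^2\rceil$.

\emph{The models.} The cells of level $1$ are $M$ equal intervals partitioning $[0,1]$. For $2\le i\le k$, each cell $Q\subseteq[0,1]^{i-1}$ of level $i-1$ has two children of level $i$, namely $Q0=Q\times[0,\frac12)$ and $Q1=Q\times[\frac12,1]$. Each cell $Q$ of level at least $2$ carries a sign $\xi_Q$.

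For each cell, choose a smooth function $0\le\chi_Q\le1$, with compact support in the interior of $Q$ and $\int\chi_Q^2=|Q|/2$. Choose a smooth $\varphi_0$ with compact support in $(0,\frac12)$, such that $|\varphi_0'|\le1$ and $m:=\int\varphi_0>0$. Let $\varphi_1=\varphi_0(\cdot-\frac12)$. Define
\[
g_i(x)=\sum_{Q\text{ of level }i-1}\chi_Q(x_1,\dots,x_{i-1})\big[\xi_{Q0}\varphi_0(x_i)+\xi_{Q1}\varphi_1(x_i)\big],\qquad h=\sum_{i=2}^k\alpha^ig_i .
\]
Then $h\in\F_{d,k}$. Let $s_i$ be the average of $\xi_{Q0}\xi_{Q1}$ over the cells of level $i-1$. Since the supports are disjoint,
\[
D_i^\tot(g_i)=c_0-m^2s_i,\qquad c_0=\textstyle\int\varphi_0^2-m^2 .
\]
The terms $j<i$ of $h$ do not depend on $x_i$, and $\alpha^{-i}\sum_{j\ge i}\alpha^jg_j$ tends to $g_i$ in $C^1$ as $\alpha\to0$. There are finitely many choices of signs. So we can fix $\alpha>0$ such that, for all signs and $2\le i\le k$,
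\begin{equation}\label{eq:alpha}
\|\partial_ih\|_\infty\le2\alpha^i,\qquad\big|\alpha^{-2i}D_i^\tot(h)-c_0+m^2s_i\big|\le m^2\varepsilon/8 .
\end{equation}

\emph{What the calls reveal.} A call at $x$ visits one cell at each level $i$, the one containing $(x_1,\dots,x_i)$. The signs on this path determine $h$ near $x$. We may therefore give these signs to the method in place of the jet. Let $n_i$ be the number of cells of level $i-1$ whose two children have both been visited at the end. A new path leaves the previously visited cells at most once. Hence $\sum_{i=2}^kn_i\le n$.

Under $\Prob_0$, let all signs be independent and uniform. Given a method, fix $i\in\{2,\dots,k\}$ such that $\E_0n_i\le n/(k-1)$. Under $\Prob_1$, change only the law of the sibling pairs of level $i$: they remain independent pairs with uniform marginals, but now $\E_1[\xi_{Q0}\xi_{Q1}]=\varepsilon$.

Reveal the signs one at a time. A new sign is conditionally uniform under both laws, unless it has level $i$ and its sibling is already known. In that case, the Kullback--Leibler divergence of its conditional law under $\Prob_0$ from that under $\Prob_1$ is $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$. By the chain rule, the divergence between the two laws of the seed and the answers is at most $\varepsilon^2\E_0n_i\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

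\emph{Conclusion.} Define $\hat s$ by $\hat\theta_i=\alpha^{2i}(c_0-m^2\hat s)$. Then
\[
\Prob_0(\hat s\ge\varepsilon/2)+\Prob_1(\hat s<\varepsilon/2)\ge3/4 .
\]
Under either law, $s_i$ is an average of at least $M$ independent signs. By Chebyshev's inequality, it is within $\varepsilon/8$ of its mean with probability at least $7/8$. So, under one of the two laws, $|\hat s-s_i|\ge3\varepsilon/8$ with probability at least $1/4$. On this event, \eqref{eq:alpha} gives $|\hat\theta_i-D_i^\tot(h)|\ge\alpha^{2i}m^2\varepsilon/4$. Averaging \eqref{eq:risk} yields $R\ge m^4\varepsilon^2/1024$.
\end{proof}

\begin{prop}[Lower bounds with interactions of order two]\label{prop:linear}
For $2\le k\le d$, $n\ge1$ and $\theta\in\{\Sh,D^\tot\}$, we have $R_n^{\mathrm{val}}(\theta)\ge c\min(1,d/n)$ and $R_n^{\mathrm{jet}}(\theta)\ge c/n$.
\end{prop}

\begin{proof}
Fix a smooth $\varphi\ne0$ with compact support in $(0,1)$, such that $|\varphi|\le1$ and $\int\varphi=0$. With independent standard normal coefficients $a_{ir}$, let
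\[
h(x)=\sum_{i<d}\sum_{r=0}^{M-1}a_{ir}\,(x_i-\tfrac12)\,\varphi(Mx_d-r).
\]
Write $a_i=(a_{ir})_r$. For $i<d$, we have $D_i^\tot=2\,\Sh_i=|a_i|^2\int\varphi^2/(12M)$ and $\E\|\partial_ih\|_6^4\le15^{2/3}$.

A value call reveals one linear form in $a$. A jet call is determined by $d-1$ coefficients, which we reveal. Take $M=\lceil2n/(d-1)\rceil$ in the first case and $M=2n$ in the second. By induction on the calls, the conditional law of $a$ given the seed and the answers is Gaussian, and its covariance is an orthogonal projection $P$ of rank at least $(d-1)M/2$.

Let $P_i$ be the diagonal block of $P$ corresponding to $a_i$. The conditional variance of $|a_i|^2$ is at least $2\,\tr P_i^2\ge2(\tr P_i)^2/M$. By convexity, its average over $i<d$ is at least $M/2$. The mean square error on $\theta_i$, averaged over $h$ and $i<d$, is therefore at least $c/M$. Hence $R\ge c/M$.
\end{proof}

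We can now state the main result. The symbol $\asymp$ means that the ratio lies between two positive universal constants.

\begin{thm}[Optimal risks]\label{thm:main}
For all $2\le k\le d$ and all $n\ge1$,
\begin{align*}
R_n^{\mathrm{grad}}(\Sh)\asymp R_n^{\mathrm{jet}}(\Sh)&\asymp1/n,\\
R_n^{\mathrm{grad}}(D^\tot)\asymp R_n^{\mathrm{jet}}(D^\tot)&\asymp\min(1,k/n),\\
R_n^{\mathrm{val}}(\Sh)\asymp R_n^{\mathrm{val}}(D^\tot)&\asymp\min(1,d/n).
\end{align*}
These rates are attained by non-adaptive methods.
\end{thm}

\begin{proof}
Clearly $R_n^{\mathrm{jet}}\le R_n^{\mathrm{grad}}$. The lower bounds are Propositions~\ref{prop:tree} and~\ref{prop:linear}. The zero estimator has $R\le1$, which covers the small values of $n$. The upper bounds for gradient calls then follow from Propositions~\ref{prop:shap} and~\ref{prop:tot}.

For value calls we use products of differences, as in \cite{Jansen,Owen13}:
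\[
\tfrac12\big(h(X)-h(X^{\{i\}})\big)\big(h(X^{A\setminus\{i\}})-h(X^{A\cup\{i\}})\big),\qquad i=1,\dots,d .
\]
They cost at most $2d+2$ calls in all. By \eqref{eq:orth}, the $i$-th product has mean $\sum D_I$, the sum being over the sets $I\ni i$ that avoid $A\setminus\{i\}$. This is $D_i^\tot$ for $A=\emptyset$. It averages to $\Sh_i$ when $A$ is $p$-random with $p$ uniform. Each difference is bounded by the integral of $|\partial_ih|$ along a line in direction $i$, so its $L^4$ norm is at most $\|\partial_ih\|_4$. Averaging $\lfloor n/(2d+2)\rfloor$ replications ends the proof.
\end{proof}

\paragraph{Link to other works.}
Bao, De and Kannan \cite{BDK} prove that testing the maximum influence of a Boolean function requires a number of value calls linear in the dimension. Their proof also counts the coordinates on which the calls carry information. In our setting a single call returns a derivative in every direction, and Proposition~\ref{prop:shap} shows that lower bounds for value calls need not survive this change.

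\section{Inputs of comparable influence}\label{sec:equal}

The models of Proposition~\ref{prop:tree} have inputs on very different scales. One may suspect that the factor $k$ is only the price of being accurate on negligible inputs. To exclude this, we sum both sides of \eqref{eq:risk} over $i$. This requirement is weaker, so all our upper bounds remain valid.

\begin{thm}[Lower bound for the summed error]\label{thm:equal}
There are universal constants $c,k_0$ with the following property. Let $k_0\le k\le d$ and $1\le n\le2^{k^{1/5}}$. For every method with $n$ jet calls, there is a non-constant $h\in\F_{d,k}$ such that
\[
\sum_{i=1}^d\E(\hat\theta_i-D_i^\tot)^2\ge c\,\min\Big(1,\frac k{n\log(nk)}\Big)\sum_{i=1}^d\|\partial_ih\|_6^4 .
\]
\end{thm}

In the random model used below, at least $k/2$ inputs play symmetric roles. Their total indices, their DGSM and the output variance all have expectations of order one.

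\begin{proof}
\emph{Step 1: two covariances that agree at short range.} For $\sigma=\pm1$ and $t\in[0,1]$, let $u_\sigma(t)\in\R^3$ be the unit vector in the direction of
\[
\big(1,\ t,\ (\tfrac13-t)_++\sigma(t-\tfrac23)_+\big).
\]
The normalizing factor does not depend on $\sigma$. Put $\Gamma_\sigma(s,t)=u_\sigma(s)\cdot u_\sigma(t)>0$. There are universal constants $\gamma>0$ and $a>b>0$ such that
\begin{align}
&\Gamma_+(s,t)=\Gamma_-(s,t)\quad\text{if }|s-t|\le1/3,\label{eq:local}\\
&1-C(s-t)^2\le\Gamma_\sigma(s,t)\le e^{-\gamma(s-t)^2},\label{eq:decay}\\
&1-\big|\textstyle\int_0^1u_\sigma\big|^2=a-b\sigma .\label{eq:gap}
\end{align}
Properties \eqref{eq:local} and \eqref{eq:gap} follow by expanding the third coordinate. For \eqref{eq:decay}, note that $1-\Gamma_\sigma(s,t)=|u_\sigma(s)-u_\sigma(t)|^2/2$ and that $u_\sigma$ is bi-Lipschitz. Indeed, $t$ is the ratio of its second coordinate to its first, and the first is at least $1/2$.

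Set
\[
N=nk,\qquad\eta=N^{-2},\qquad L^2=(80/\gamma)\log N,
\]
and let $M=2^m$ be the smallest power of two with $M\ge\max(2,64L^2n/k)$. If $k_0$ is large, then $L^2\le k/128$. So $M\le\max(2,n)$ and $1\le m\le k^{1/5}$. Put $\ell=k-m\ge k/2$. The model will depend on $x\in[0,1]^\ell$ and $y\in[0,1]^m$.

Draw independent uniform signs $\sigma_{ri}$, for $r\le M$ and $i\le\ell$. With independent standard Gaussian tensors $\Xi_r$ in $(\R^3)^{\otimes\ell}$, put
\[
G_r(x)=\Big\langle\Xi_r,\bigotimes_{i\le\ell}u_{\sigma_{ri}}(x_i)\Big\rangle .
\]
Given the signs, this field has covariance $\prod_i\Gamma_{\sigma_{ri}}(x_i,x'_i)$. For fixed $r$, write $\bar u_j=\int u_{\sigma_{rj}}$ and $V_j=\int u_{\sigma_{rj}}u_{\sigma_{rj}}^\top$. Then $D_i^\tot(G_r)$ is the quadratic form in $\Xi_r$ with matrix $(V_i-\bar u_i\bar u_i^\top)\otimes\bigotimes_{j\ne i}V_j$. We have $\tr V_j=1$, and $\tr V_j^2=\iint\Gamma_{\sigma_{rj}}^2\le\beta$ for a universal $\beta<1$. By \eqref{eq:gap},
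\begin{equation}\label{eq:conc}
\E\big(D_i^\tot(G_r)-a+b\sigma_{ri}\big)^2\le2\beta^{\ell-1}.
\end{equation}

\emph{Step 2: a smooth model whose jets reveal few values.} At each vertex $w$ of the grid of mesh $\eta$ in $[0,1]^\ell$, put $f_r(w)=G_r(w)+\eta\,\xi_r(w)$, with independent standard normal noises $\xi_r(w)$. Use Kuhn's triangulation \cite{Kuhn}, which cuts each grid cube into $\ell!$ simplices, one for each monotone edge path from its lowest to its highest corner. Let $\psi_w$ be the piecewise affine hat functions, and let $H_r=\sum_wf_r(w)\psi_w$.

On each simplex, $\partial_iH_r=(f_r(w+\eta e_i)-f_r(w))/\eta$ for some vertex $w$. By \eqref{eq:decay}, given the signs, $G_r(x)-G_r(x')$ has variance at most $C|x-x'|^2$. So the centered Gaussian variables $H_r(x)$ and $\partial_iH_r(x)$ have variance at most $C$, and $H_r(x)-G_r(x)$ has variance at most $Ck\eta^2$. It follows that
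\begin{equation}\label{eq:H}
\E\|H_r\|_6^6\le C,\qquad\E\|\partial_iH_r\|_6^6\le C,\qquad\E\|H_r-G_r\|_2^4\le C(k\eta^2)^2 .
\end{equation}

Now view $\psi_w$ as a hat function on $\R^\ell$, and replace it by a mollification of $(\psi_w-\tau)_+$ with compact support in $\{\psi_w>0\}$. As $\tau$ and the mollification radius tend to zero, this function tends to $\psi_w$ in $W^{1,6}$. There are finitely many vertices, so we can make the replacement, independently of the random coefficients, while keeping \eqref{eq:H} with a larger $C$. Then $H_r$ is $C^\infty$. Near any point $x$, it is determined by the values of $f_r$ at the $\ell+1\le k$ vertices of a simplex containing $x$.

Cut $[0,1]^m$ into $M$ cubes of side $1/2$. In the interior of the $r$-th cube, take a smooth compactly supported $\chi_r$ with $0\le\chi_r\le1$, $|\partial_j\chi_r|\le Cm$ and $\int\chi_r^2=1/(2M)$. A suitable multiple of a product of plateau functions will do, each plateau covering a fraction $1-1/(2m)$ of its interval. Define
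\[
h(x,y)=\sum_{r=1}^M\chi_r(y)H_r(x).
\]
This function is in $\F_{d,k}$ and is almost surely non-constant. By \eqref{eq:H},
\begin{equation}\label{eq:norm}
\E\sum_{i=1}^d\|\partial_ih\|_6^4\le C(\ell+m^5)\le Ck .
\end{equation}
For $i\le\ell$, we have $D_i^\tot(h)=\frac1{2M}\sum_rD_i^\tot(H_r)$. Moreover,
\[
|D_i^\tot(H_r)-D_i^\tot(G_r)|\le\|H_r-G_r\|_2(\|H_r\|_2+\|G_r\|_2).
\]
Put $\bar\sigma_i=\frac1M\sum_r\sigma_{ri}$. From \eqref{eq:conc} and \eqref{eq:H}, we get
\begin{equation}\label{eq:target}
\E\Big(D_i^\tot(h)-\frac{a-b\bar\sigma_i}2\Big)^2\le\delta:=C(k\eta^2+\beta^{\ell-1}).
\end{equation}
Since $M\le2n$, the product $M\delta$ tends to zero as $k\to\infty$, uniformly over the allowed values of $n$.

\emph{Step 3: few signs are exposed.} When the method calls $(x,y)$ with $y$ in the $r$-th cube, give it the values of $f_r$ at the vertices of a simplex containing $x$. Ties are broken by a fixed rule. These values determine the jet. Say that $(r,i)$ is \emph{exposed} if two of the calls, $(x,y)$ and $(x',y')$, have $y,y'$ in the $r$-th cube and satisfy
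\[
|x-x'|\le L,\qquad|x_i-x_i'|\ge1/4 .
\]
Let $n_r$ be the number of calls in that cube, and let $\Pi_r$ be the orthogonal projection onto the span of their $x$-components. If $(r,i)$ is exposed, then
\[
1/4\le|\langle\Pi_re_i,x-x'\rangle|\le L\,|\Pi_re_i|.
\]
Since $\sum_i|\Pi_re_i|^2\le n_r$, the number of exposed pairs is at most $16L^2n\le kM/4$, whatever the calls. At least $kM/4$ pairs are therefore unexposed.

\emph{Step 4: unexposed signs remain unknown.} Condition on the seed. Let $z$ list the values received, each pair $(r,w)$ being listed only once. It has at most $N$ entries, and it determines the calls and the exposed pairs. Let $S_\sigma$ be the covariance matrix of the $f_r(w)$ under the array of signs $\sigma$, evaluated at the revealed pairs $(r,w)$. Because of the noise, $S_\sigma\succeq N^{-4}\mathrm{Id}$.

Each pair $(r,w)$ is selected from the earlier values. So the likelihood of $z$ is a product of successive conditional Gaussian densities, and it equals the $\mathcal N(0,S_\sigma)$ density at $z$. Likewise, for the true signs, $z^\top S_\sigma^{-1}z$ is the sum of at most $N$ squared standardized innovations, and has mean at most $N$. As $\|S_\sigma\|\le2N$, we get $\E|z|^2\le2N^2$. Hence the event $\mathcal E=\{|z|^2\le4N^2\}$ has probability at least $1/2$.

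Let $\sigma$ and $\sigma'$ agree on the exposed pairs. Entries of $S_\sigma$ and $S_{\sigma'}$ between different cubes vanish. Consider an entry for two vertices $w,w'$, revealed by calls $x,x'$ in the same cube $r$.
\begin{itemize}
\item Suppose that $|x-x'|\le L$. For each $i$, either $(r,i)$ is exposed, or $|w_i-w'_i|\le1/4+2\eta\le1/3$. By \eqref{eq:local}, the entry is the same in both matrices.
\item Otherwise, $|w-w'|\ge L-2\eta\sqrt k\ge L/2$. By \eqref{eq:decay}, both entries lie between $0$ and $e^{-\gamma L^2/4}=N^{-20}$.
\end{itemize}
Thus $\|S_\sigma-S_{\sigma'}\|\le N^{-19}$. Weyl's eigenvalue inequality and the resolvent identity give, on $\mathcal E$,
\[
|\log\det S_\sigma-\log\det S_{\sigma'}|\le N^{-14},\qquad|z^\top(S_\sigma^{-1}-S_{\sigma'}^{-1})z|\le4N^{-9}.
\]
So the two likelihoods are within a factor $2$ of each other. On $\mathcal E$, the conditional law of the unexposed signs, given $z$ and the exposed signs, is therefore at least one half of the uniform law.

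If $t_i$ of the pairs $(r,i)$ are unexposed, any estimator $\hat\sigma_i$ of $\bar\sigma_i$ then has conditional mean square error at least $t_i/(2M^2)$. By Step 3,
\[
\sum_{i\le\ell}\E(\hat\sigma_i-\bar\sigma_i)^2\ge\frac12\cdot\frac{kM/4}{2M^2}=\frac k{16M}.
\]
Apply this to $\hat\sigma_i=(a-2\hat\theta_i)/b$. With \eqref{eq:target}, for $k_0$ large,
\[
\sum_{i\le\ell}\E(\hat\theta_i-D_i^\tot(h))^2\ge\frac{b^2k}{128M}-k\delta\ge\frac{ck}M .
\]
Comparing with \eqref{eq:norm}, some realization of $h$ has summed error at least $(c/M)\sum_i\|\partial_ih\|_6^4$. Since $M\le\max(2,128L^2n/k)$, the result follows.
\end{proof}

\begin{rem}
The lower bound $c\min(1,d/n)$ for value calls also holds for the summed error, for both families of indices, when $n\le q^2/2$ with $q=\lfloor d/2\rfloor$. Take an $M$-regular bipartite graph between two groups of $q$ inputs, with $M=\lceil2n/q\rceil$. Let $h=\sum a_{ij}(x_i-\frac12)(x_j-\frac12)$, summed over the edges, with independent standard normal $a_{ij}$. The projection argument of Proposition~\ref{prop:linear} gives a summed error at least $cqM$, while $\E\sum_i\|\partial_ih\|_6^4\le CqM^2$.
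\end{rem}

\section{Examples on analytical functions}\label{sec:ex}

For the uniform law, $\kappa_i(s,t)=\min(s,t)-st$, $\E\kappa_i^2=1/90$ and $\Poinc=1/\pi^2$.

\subsection{A linear function}

\begin{example}
Let $h(x)=\sum_ia_ix_i$. Then $\Sh_i=a_i^2/12$, and the estimator of Proposition~\ref{prop:shap} satisfies $\Var\,Z_i=\frac{27}5\,\Sh_i^2$.
\end{example}

Indeed, $\E Z_i^2=4a_i^4/90$. Without being told that the model is linear, the estimator reaches a relative standard error of $10\%$ on each effect with $1080$ gradients, whatever $d$ and however small the effect.

\subsection{A separable function}

\begin{example}
Consider the g-function $h(x)=\prod_j(1+g_j(x_j))$, where $g_j(t)=(|4t-2|-1)/(1+a_j)$ and $a_j\ge0$. Put $D_j=\frac13(1+a_j)^{-2}$ and $s=\sum_jD_j$. Then
\[
\E Z_i^2\le\tfrac{512}5\,e^{6s}\,\Sh_i^2,
\]
and the bounds $T_i(p)$ and $T_i(p)+\omega_i(p)/\pi^2$ both lie between $(1-ps)D_i^\tot$ and $\big(1+(48/\pi^2-1)ps\big)D_i^\tot$.
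\end{example}

For $a_j=j$ we have $s<0.215$. With $p=1/10$, the bounds are then between $0.978$ and $1.084$ times the total index, for every input and in every dimension. The DGSM bound is $48/\pi^2\approx4.86$ times the index.

Here are the computations. The proofs of Propositions~\ref{prop:key}, \ref{prop:shap} and~\ref{prop:bracket} apply unchanged to this Lipschitz function. We have $(g_i')^2=48D_i$ and $\E(1+g_j)^4=1+6D_j+\frac95D_j^2\le e^{6D_j}$. So $\E Z_i^2\le\frac4{90}(48D_i)^2e^{6s}$, and $D_i\le\Sh_i$. Next, $D_I=\prod_{j\in I}D_j$ gives
\[
\frac{T_i(p)}{D_i^\tot}=\prod_{j\ne i}\Big(1-\frac{pD_j}{1+D_j}\Big)\ge1-ps .
\]
Finally, $\|\partial_ih_I\|_2^2=48D_I$ for $I\ni i$, so that $\omega_i(p)=48(D_i^\tot-T_i(p))$.

\section{Further works}\label{sec:further}

At a given accuracy, an adjoint code divides the optimal cost by a factor of order $d$ for Shapley effects, and $d/k$ for total indices. Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:equal} can be removed. It would be useful to reach the rate $k/n$ without knowing $k$, and the observable quantity $\omega_i(p)$ is a natural guide for choosing $p$. Proposition~\ref{prop:gauss} uses the fact that Gaussian conditional laws move by translation, and other input laws would require a transport field in place of $b_i$. Finally, our estimators need chosen design points and do not apply to a given i.i.d.\ sample. They have not been tested on industrial codes, where they should be compared with the sparse Poincar\'e expansions of \cite{Luthen,RLHS}.

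\end{document}
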